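\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\EL}{\mathcal{EL}}
\newcommand{\ELb}{\mathcal{EL}_{\bot}}
\newcommand{\ELp}{\mathcal{EL}^{+}_{\bot}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\subT}{\sqsubseteq_{\cT}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Thy}{\mathrm{Th}}
\newcommand{\Roll}{\mathrm{Roll}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\Tree}{\mathrm{Tree}}
\newcommand{\ExpTime}{\textnormal{\textsc{ExpTime}}}

\begin{document}
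\title{Adapting Cases in $\ELb$ with Provably Minimal Change:
An Algorithm and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Adapting Cases with Provably Minimal Change}
\institute{}
\maketitle

\begin{abstract}
Adaptation in case-based reasoning can be treated as the revision of a
consistent ABox under a static TBox. Chang, Sattler and Gu gave a
syntax-independent algorithm for this task in the description logic
$\ELb$. Its minimality of change is informal, and its time bound is doubly
exponential in a depth parameter $k$. We give an algorithm that loses an
assertion of role depth at most $k$ only if that assertion contradicts the
result. It satisfies all six Katsuno--Mendelzon postulates and allows
arbitrary role inclusions. Its running time is singly exponential in $k$
and the input size, and polynomial when $k$ and the TBox are fixed. We
then drop the depth bound. In $\ELb$, it is \ExpTime-complete to decide
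whether a finite ABox achieves minimal change at all depths. Such ABoxes
can be computed in doubly exponential time and may need doubly exponential
size. Both lower bounds also hold for optimal ABox repairs in $\EL$, where
they match the known upper bounds. With role inclusions, the existence
problem is undecidable, even for a fixed TBox.
\end{abstract}

\section{Introduction}

Description logics (DLs) of the $\EL$ family describe relational
structures while keeping reasoning polynomial \cite{bbl05}. This makes
them attractive for case-based reasoning (CBR), where a system retrieves
the solution of an earlier problem and adapts it to a new one. Lieber
\cite{lieber07} proposed to read adaptation as belief revision
\cite{agm85,km91}: the retrieved solution is revised by the description of
the new problem, and should change as little as possible.

Chang, Sattler and Gu \cite{csg14} carried this view over to $\ELb$. They
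unfold the retrieved solution up to a depth controlled by a parameter $k$
and delete conflicting facts. They prove that their algorithm satisfies
three basic postulates, is syntax-independent for large enough $k$, and
takes exponential time for bounded $k$. Minimal change is not defined
formally, and the algorithm can lose harmless assertions of role depth
one, however large $k$ is (Example~\ref{ex:loss}).

Minimal change has since been studied in depth under the name of
\emph{optimal repair}. The closest result is due to Baader, Koopmann,
Kriegel and Nuradiansyah \cite{bkkn22}. For $\EL$ TBoxes, they decide in
exponential time whether an ABox has an optimal repair that is again an
ABox, and compute all such repairs in doubly exponential time. We know of
no earlier matching lower bounds. Role inclusions have been treated under
regularity and termination conditions \cite{bk22}.

This paper makes three contributions. Firstly, we strengthen the theorems
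of \cite{csg14}. Our algorithm guarantees minimal change for all
assertions up to role depth $k$, satisfies the supplementary revision
postulates as well as the basic ones, and is singly exponential in $k$. It
works for $\ELp$, the extension of $\ELb$ by arbitrary role inclusions,
with no regularity or termination condition (Theorems~\ref{thm:post}
and~\ref{thm:time}). Secondly, we determine the cost of minimal change at
all depths in $\ELb$. Existence of a finite solution is \ExpTime-complete,
and its worst-case size is doubly exponential (Theorems~\ref{thm:upper}
and~\ref{thm:lower}). The same proofs give lower bounds matching both
upper bounds of \cite{bkkn22}. Thirdly, we show that the existence problem
is undecidable in $\ELp$ (Theorem~\ref{thm:undec}). All proofs are in the
appendix.

\section{The Description Logics $\ELb$ and $\ELp$}

\emph{Concepts} are given by
$C::=\top\mid\bot\mid A\mid C\sqcap C\mid\exists r.C$, where $A$ is a
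concept name and $r$ a role name. An $\ELb$ \emph{TBox} is a finite set of
concept inclusions $C\sqsubseteq D$. It is an $\EL$ TBox if $\bot$ does
not occur. An $\ELp$ TBox may also contain \emph{role inclusions}
$r_1\circ\dots\circ r_m\sqsubseteq r$ with $m\ge1$. An \emph{assertion}
has the form $C(a)$ or $r(a,b)$, and an \emph{ABox} is a finite set of
assertions.

The semantics is the usual one, without the unique name assumption. In
particular, $\cI$ satisfies a role inclusion if
$r_1^{\cI}\circ\dots\circ r_m^{\cI}\subseteq r^{\cI}$. Subsumption,
consistency and entailment of assertions are decidable in polynomial time
\cite{bbl05}. Unless we say otherwise, consistency, entailment ($\models$)
and equivalence ($\equiv$) of sets of assertions are taken w.r.t.\ the
TBox $\cT$ at hand. An assertion is \emph{valid} if it follows from $\cT$
alone.

The \emph{size} $|X|$ of an expression $X$ is its number of symbols. Its
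\emph{depth} is the nesting depth of $\exists$, so role assertions have
depth $0$. We often view a concept $C$ as a tree. The root is labelled by
the concept names that are top-level conjuncts, and it has one $r$-child
for each top-level conjunct $\exists r.D$. We write $C_v$ for the
subconcept at node $v$.

Let $S$ consist of $\bot$ and the subconcepts of $\cT$. For an element $x$
of an interpretation, $\Thy(x)$ is the set of concepts true at $x$. The
\emph{types} of an element and of a concept are
\[
\tp(x)=\Thy(x)\cap S,\qquad \tp(C)=\{D\in S\mid C\subT D\}.
\]
We use three standard facts (see, e.g., \cite{lw10,zt13}).
\begin{description}
\item[(F1)] Homomorphisms preserve the truth of concepts.
\item[(F2)] In a direct product, $\Thy((x,y))=\Thy(x)\cap\Thy(y)$.
\item[(F3)] Between finite interpretations, $\Thy(x)\subseteq\Thy(y)$
defines the greatest simulation. So this relation is computable in
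polynomial time, and if it holds, then for each $r$-successor $x'$ of $x$
there is an $r$-successor $y'$ of $y$ with $\Thy(x')\subseteq\Thy(y')$.
\end{description}

\section{Formalization of Adaptation with Minimal Change}
\label{sec:formal}

We take the following definition from \cite{csg14}. Throughout the paper,
the retrieved solution is assumed to be consistent with the domain
knowledge.

\begin{definition}
An \emph{adaptation setting} $(\cT,\cA,\cN)$ consists of a TBox $\cT$
(the domain knowledge), a consistent ABox $\cA$ (the retrieved solution)
and an ABox $\cN$ (the target problem). A \emph{solution} is an ABox
$\cA'$ such that
\begin{description}
\item[(R1)] $\cA'\models\cN$;
\item[(R2)] $\cA'=\cA\cup\cN$ whenever $\cA\cup\cN$ is consistent;
\item[(R3)] $\cA'$ is consistent whenever $\cN$ is.
\end{description}
\end{definition}

We write $n$ for the size of the setting and $\Ind$ for its set of
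individual names. Let $\Cl(\cA)$ be the set of assertions about $\Ind$
entailed by $\cA$, and let $\Cl_k(\cA)$ contain those of depth at most
$k$. The restriction to $\Ind$ loses nothing: a consequence of $\cA$ that
mentions an individual not occurring in $\cA$ is valid, as one sees by
taking disjoint unions of models. Also, $\Cl(\cA)$ only uses concept and
role names from $\cT$ and $\cA$, since all others can be interpreted as
empty.

A solution with minimal change should invent nothing, and should give up
only what it contradicts.

\begin{definition}
A solution $\cA'$ is \emph{$k$-optimal} if
\begin{enumerate}
\item $\cA'\equiv\cN\cup\cB$ for some finite $\cB\subseteq\Cl(\cA)$, and
\item $\cA'\models\alpha$ for every $\alpha\in\Cl_k(\cA)$ such that
$\cA'\cup\{\alpha\}$ is consistent.
\end{enumerate}
It is \emph{optimal} if it is $k$-optimal for every $k$.
\end{definition}

This is the maxichoice reading of minimal change \cite{agm85}. Call a
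maximal subset of $\Cl(\cA)$ that is consistent with $\cN$ a
\emph{remainder}. If $\cN$ is consistent, then the optimal solutions are,
up to equivalence, the ABoxes equivalent to $\cN\cup\cM$ for some
remainder $\cM$. In one direction, take for $\cM$ the members of
$\Cl(\cA)$ entailed by the solution. In the other, compactness gives a
finite $\cB\subseteq\cM$ with $\cN\cup\cB\equiv\cN\cup\cM$.

For an operator that maps $(\cT,\cA,\cN)$ to a solution $\cA*\cN$, we
consider three more requirements.
\begin{description}
\item[(R4)] If $\cA_1\equiv\cA_2$ and $\cN_1\equiv\cN_2$, then
$\cA_1*\cN_1\equiv\cA_2*\cN_2$.
\item[(R5$_k$)] $\cA*\cN$ is $k$-optimal.
\item[(R6)] If $(\cA*\cN)\cup\cN'$ is consistent, then
$\cA*(\cN\cup\cN')\equiv(\cA*\cN)\cup\cN'$.
\end{description}
\textbf{R4} is syntax-independence, and \textbf{R5}$_k$ replaces the
informal requirement R5 of \cite{csg14}. \textbf{R6} is not considered
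there. It says that further facts about the target problem do not upset an
adaptation with which they are compatible. It combines the two
supplementary postulates of Katsuno and Mendelzon \cite{km91}. Thus
\textbf{R1}--\textbf{R4} and \textbf{R6} amount to all six of their
postulates, with union as conjunction.

\section{Existing Approaches to Instance-Level Revision}

\subsection{Approaches Based on Closures and Revision Graphs}

In \emph{DL-Lite}, the deductive closure of an ABox is finite, and a
remainder can be found greedily \cite{cknz10}. In $\ELb$ the closure can
be infinite. Even $\Cl_k(\cA)$ can contain a number of inequivalent
assertions that is non-elementary in $k$.

The algorithm of \cite{csg14,csg14dl} works instead on a \emph{revision
graph}, a depth-bounded unfolding of $\cA$ without redundant branches. It
lists ways of restoring consistency by deleting labels and edges. The time
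bound proved in \cite{csg14} has the form $2^{n^{O(k+1)}}$. However,
deletion from this graph does not achieve minimal change.

\begin{example}\label{ex:loss}
Let $\cT=\{E\sqcap\exists r.(P\sqcap Q)\sqsubseteq\bot\}$,
$\cA=\{\exists r.(P\sqcap Q\sqcap K)(a)\}$ and $\cN=\{E(a)\}$. For every
$k$, the revision graph is $\{r(a,x),P(x),Q(x),K(x)\}$, and one of its
first three facts is deleted. The three results are
\[
\cN,\qquad \cN\cup\{\exists r.(Q\sqcap K)(a)\},\qquad
\cN\cup\{\exists r.(P\sqcap K)(a)\}.
\]
Their union is consistent and strictly stronger than each of them. So none
of them is $1$-optimal. \qed
\end{example}

\subsection{Approaches Based on Optimal Repairs}

Let $\cT$ be an $\EL$ TBox and $\mathcal R$ a finite set of unwanted
assertions. An \emph{ABox repair} of $\cA$ for $\mathcal R$ is an ABox
that follows from $\cA$ and entails no member of $\mathcal R$. It is
\emph{optimal} if no ABox repair is strictly stronger. Optimal ABox
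repairs need not exist \cite{bknp18}. The loss in Example~\ref{ex:loss}
can be avoided by making differently weakened copies of $x$. This idea
yields optimal repairs in the form of ABoxes with quantified variables
\cite{bkkn21}. The upper bounds of \cite{bkkn22} come from testing whether
these can be turned back into ordinary ABoxes.

Revision is a somewhat different task. All of $\cN$ must be kept, and a
conflict may run through role assertions of both $\cA$ and $\cN$.

\section{Our Approach for Adaptation Based on $\ELb$ and $\ELp$}

The algorithm rests on one observation. To fix a maximal consistent set of
consequences, it is enough to make decisions about assertions that
describe a single path, and these are only exponentially many. The
branching consequences can then be recovered by a subset construction.

\subsection{Notions and Operations on Models}

Let $\cB$ be a consistent ABox about $\Ind$. Its \emph{canonical model}
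$\cI_{\cB}$ (cf.\ \cite{bbl05,lw10}) has as elements the names in $\Ind$,
which denote themselves, and an element $x_C$ for each subconcept $C$ of
$\cT$ or $\cB$ that is satisfiable w.r.t.\ $\cT$. Write $a\vdash D$ if
$\cB\models D(a)$, and $x_C\vdash D$ if $C\subT D$. A concept name $A$
holds at $x$ iff $x\vdash A$. The roles are the least relations that
satisfy the role inclusions and contain the following $r$-edges:
\begin{itemize}
\item $(a,b)$, if $r(a,b)\in\cB$;
\item $(x,x_D)$, if $\exists r.D\in S$ and $x\vdash\exists r.D$;
\item $(x,x_D)$, if $\exists r.D$ is a top-level conjunct of a concept $C$
such that $x=x_C$, or $x\in\Ind$ and $C(x)\in\cB$.
\end{itemize}
This model is computable in polynomial time. Only individuals have edges
to individuals.

\begin{proposition}\label{prop:can}
$\cI_{\cB}$ is a model of $\cT$ and $\cB$. It satisfies an assertion about
$\Ind$ iff $\cB$ entails it, and $\Thy(x_C)=\{D\mid C\subT D\}$.
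\end{proposition}

For $\tau\subseteq S$, let $\bigsqcap\tau$ be the conjunction of $\tau$ in
a fixed order, with $\bigsqcap\emptyset=\top$. A \emph{path concept} of
length $j$ has the form
\[
[\tau_0r_1\tau_1\cdots r_j\tau_j]=
\textstyle\bigsqcap\tau_0\sqcap\exists r_1.\bigl(\bigsqcap\tau_1\sqcap
\cdots\sqcap\exists r_j.\bigsqcap\tau_j\bigr),\qquad\tau_i\subseteq S,
\]
where the existential restrictions are nested. Let $\Gamma_k$ be the set
of members of $\Cl(\cA)$ that are role assertions or have the form $P(a)$
for a path concept $P$ of length at most $k$.

A non-empty set $Z$ of elements of $\cI_{\cB}$ is \emph{homogeneous} if
all its members have the same type, which we denote by $\tp(Z)$. Let
$Z\cdot r\tau$ be the set of $r$-successors of members of $Z$ that have
type $\tau$. For an element $u$ of $\cI_{\cA}$ and a homogeneous $Z$,
define
\begin{align*}
\Roll_0(u,Z)&=\textstyle\bigsqcap\{A\text{ a concept name}\mid
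u\in A^{\cI_{\cA}},\ A\notin S\setminus\tp(Z)\},\\
\Roll_{j+1}(u,Z)&=\Roll_0(u,Z)\sqcap{}\\
&\qquad\textstyle\bigsqcap\{\exists r.\Roll_j(u',Z\cdot r\tau)\mid
(u,u')\in r^{\cI_{\cA}},\ Z\cdot r\tau\neq\emptyset\}.
\end{align*}

\subsection{The Revision Algorithm}

Fix a linear order $<$ on assertions that is decidable in polynomial time.
It may express the user's priorities, or simply be lexicographic.

\medskip\noindent
\textbf{Algorithm} $\mathrm{Adapt}_{k,<}(\cT,\cA,\cN)$.
\begin{enumerate}
\item If $\cA\cup\cN$ is consistent, return $\cA\cup\cN$. If $\cN$ is
inconsistent, return $\cN$.
\item Set $\cB=\emptyset$. For each $\alpha\in\Gamma_k$ in increasing
order, add $\alpha$ to $\cB$ if $\cN\cup\cB\cup\{\alpha\}$ is consistent.
\item Return $\cN\cup\cB\cup\{\Roll_k(a,\{a\})(a)\mid a\in\Ind\}$, where
homogeneous sets are taken in $\cI_{\cN\cup\cB}$.
\end{enumerate}

\begin{proposition}\label{prop:char}
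An ABox returned in Step~3 is consistent and equivalent to
\[
\cN\cup\cB\cup\{\alpha\in\Cl_k(\cA)\mid
\cN\cup\cB\cup\{\alpha\}\text{ is consistent}\}.
\]
\end{proposition}

In other words, after Step~2 all members of $\Cl_k(\cA)$ that can be kept
individually can be kept together. This leads to the following theorems.

\begin{theorem}\label{thm:post}
For every $\ELp$ TBox, every $k\ge0$ and every order $<$, the operator
$\cA*\cN=\mathrm{Adapt}_{k,<}(\cT,\cA,\cN)$ satisfies
\textbf{R1}--\textbf{R4}, \textbf{R5}$_k$ and \textbf{R6}. Moreover, every
subset of $\Cl_k(\cA)$ that is consistent with $\cN$ is entailed by the
result for some order.
\end{theorem}

\begin{theorem}\label{thm:time}
In $\ELp$, the algorithm runs in time $(n\,2^{|\cT|})^{O(k+1)}$, which is
polynomial for fixed $\cT$ and $k$. In $\ELb$, its results for all orders
can be listed, up to equivalence, in total time $2^{O(n^2+kn)}$.
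\end{theorem}

Unlike in \cite{csg14}, syntax-independence needs no lower bound on $k$.

\subsection{Minimal Change at All Depths}

In $\ELb$, a value of $k$ that is exponential in the TBox is enough to
find every optimal solution.

\begin{theorem}\label{thm:upper}
Let $(\cT,\cA,\cN)$ be an $\ELb$ setting and let $k\ge3n\,2^{|\cT|}$.
Every optimal solution is equivalent to
$\mathrm{Adapt}_{k,<}(\cT,\cA,\cN)$ for some order $<$. Whether an optimal
solution exists is decidable in exponential time. All optimal solutions
can be computed, up to equivalence, in doubly exponential time.
\end{theorem}

Neither bound can be lowered by an exponential, and the exponential
dependence on $k$ in Theorem~\ref{thm:time} is unavoidable.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item Deciding whether an $\ELb$ setting has an optimal solution is
\ExpTime-complete. Hardness holds with a single individual $a$, no role
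assertions, and $\cN=\{E(a)\}$ for a concept name $E$.
\item For each $\ell\ge1$ there is an $\ELb$ setting of size $O(\ell^2)$
that has an optimal solution, and in which every $k$-optimal solution,
for $1\le k\le2^{\ell}$, has depth at least $k$ and size at least
$2^{k-1}$. In particular, every optimal solution has depth at least
$2^{\ell}$ and size at least $2^{2^{\ell}-1}$.
\item Deciding whether an ABox has an optimal ABox repair w.r.t.\ an $\EL$
TBox is \ExpTime-hard. There are instances of size $O(\ell^2)$ that have
optimal ABox repairs, all of size at least $2^{2^{\ell}-1}$. Both claims
hold for $\mathcal R=\{X(a)\}$ with $X$ a concept name.
\end{enumerate}
\end{theorem}

By the upper bound of \cite{bkkn22}, the existence of optimal ABox repairs
is therefore \ExpTime-complete. With role inclusions, $k$-optimal
solutions always exist by Theorem~\ref{thm:post}, but
Theorem~\ref{thm:upper} fails.

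\begin{theorem}\label{thm:undec}
There is an $\ELp$ TBox $\cT$ for which it is undecidable, given $\cA$ and
$\cN$, whether $(\cT,\cA,\cN)$ has an optimal solution.
\end{theorem}

\subsection{Examples}

\begin{example}
Take the setting of Example~\ref{ex:loss} with $k=1$. Under every order,
Step~2 accepts $\top(a)$, $\exists r.\top(a)$, $\exists r.P(a)$ and
$\exists r.Q(a)$, up to equivalence. So the $r$-successors of $a$ in
$\cI_{\cN\cup\cB}$ have the types $\emptyset$, $\{P\}$ and $\{Q\}$. Step~3
restores the name $K$ for each type. The result is equivalent to
$\{E(a),\exists r.(P\sqcap K)(a),\exists r.(Q\sqcap K)(a)\}$, the union of
the three results of \cite{csg14}. \qed
\end{example}

\begin{example}\label{ex:chain}
This example is adapted from \cite{bknp18}. Let $\cA=\{L(a)\}$,
$\cN=\{E(a)\}$ and
$\cT=\{L\sqsubseteq\exists t.L,\ \exists t.L\sqsubseteq L,\
E\sqcap L\sqsubseteq\bot\}$. Put $L_0=\top$ and $L_{j+1}=\exists t.L_j$.
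The algorithm returns an ABox equivalent to $\{E(a),L_k(a)\}$, and there
is no optimal solution. Now add $L'\sqsubseteq\exists t.L'$ to $\cT$ and
$L'(a)$ to $\cA$. Then $\{E(a),L'(a)\}$ is optimal, because $L'$ supplies
all the concepts $L_j$ at once. Our hardness proof makes it difficult to
tell whether such a substitute is available. \qed
\end{example}

\section{Discussion and Related Work}

Adaptation as revision goes back to Lieber \cite{lieber07}, and was
extended to $\mathcal{ALC}$ by Cojan and Lieber \cite{cl10}. Adaptation
settings, the depth parameter and the rolling up of a model into
assertions are taken from \cite{csg14}. Greedy selection along a fixed
order is familiar from linear base revision \cite{nebel94} and from the
evolution of \emph{DL-Lite} knowledge bases \cite{cknz10}. What we add is
Proposition~\ref{prop:char}, which confines the selection to paths even
under arbitrary role inclusions.

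Copies of an element indexed by sets of subconcepts are the main device of
the canonical repairs of \cite{bkkn21}. That line of work also covers
concise representations \cite{bkk23}, inconsistency in $\ELb$
\cite{bkn24}, and contraction operators \cite{bw24}. Its repairs may
contain quantified variables, whereas our solutions are ordinary ABoxes.
Baader and Kriegel \cite{bk22} allow nominals and inverse roles, which we
do not treat, but they need regular role inclusions and a terminating
terminology.

The proof of Theorem~\ref{thm:upper} adapts the strategy of \cite{bkkn22}
to revision: build an exponential model, then test whether it has a finite
description. Tests of this kind were given earlier for most specific
concepts by Zarrie{\ss} and Turhan \cite{zt13}. We therefore claim little
novelty for that method. To our knowledge, Theorems~\ref{thm:lower}
and~\ref{thm:undec} are new. Games and binary counters were used in a
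similar spirit by Lutz and Wolter \cite{lw10} for conservative extensions
in $\EL$, and reading role inclusions as grammar productions is standard.

\section{Conclusion and Future Work}

Minimal change up to a given depth can be achieved in $\ELp$ in singly
exponential time, together with all Katsuno--Mendelzon postulates. Whether
it can be achieved at all depths is \ExpTime-complete in $\ELb$ and
undecidable in $\ELp$. Our algorithm does not cover the nominals and
concrete domains of $\EL^{++}$. We also leave open the complexity of the
existence problem for regular role inclusions.

\section*{Appendix. Proofs for Propositions and Theorems}

\noindent\textbf{Proof of Proposition~\ref{prop:can}.}
Each listed $r$-edge $(x,y)$ has the property that $y\vdash D$ implies
$x\vdash\exists r.D$, for all concepts $D$. Edges added by role inclusions
inherit this property. By induction on $D$, it follows that
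$D\in\Thy(x)$ implies $x\vdash D$.

For $D\in S$ the converse holds by induction, using the second kind of
edges and the fact that $x\not\vdash\bot$. Hence $\cI_{\cB}$ satisfies the
concept inclusions, and it satisfies the role inclusions by construction.
Using the third kind of edges, induction on depth gives $C\in\Thy(x_C)$,
and then $C\in\Thy(a)$ for all $C(a)\in\cB$. So $\cI_{\cB}$ is a model of
$\cB$, and $x\vdash D$ implies $D\in\Thy(x)$ for all $D$.

Finally, a path between individuals passes only through individuals. So
every edge between individuals is derived from role assertions of $\cB$ by
role inclusions, and is entailed. \qed

\bigskip
Two lemmas prepare the proof of Proposition~\ref{prop:char}. In both,
$\cB$ is the set computed in Step~2, $\cJ=\cI_{\cN\cup\cB}$, and $\cA'$ is
the ABox returned in Step~3.

\begin{lemma}\label{lem:sound}
Each assertion $\Roll_k(a,\{a\})(a)$ belongs to $\Cl_k(\cA)$, and $\cA'$
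is consistent.
\end{lemma}
\begin{proof}
By induction on $j$, the concept $\Roll_j(u,Z)$ has depth at most $j$ and
holds at $u$ in $\cI_{\cA}$. Proposition~\ref{prop:can} gives the first
claim.

Define an interpretation $\cJ^*$ on the homogeneous sets of $\cJ$. A
concept name $A$ holds at $Z$ iff $A\notin S\setminus\tp(Z)$. There is an
$r$-edge from $Z$ to $Z'$ iff every member of $Z'$ is an $r$-successor of
some member of $Z$. An individual $a$ denotes $\{a\}$.

Let $r_1\circ\dots\circ r_m\sqsubseteq r$ be in $\cT$, and let
$Z_0,\dots,Z_m$ be an $r_1\cdots r_m$-path in $\cJ^*$. Going backwards
from any $z\in Z_m$, we find an $r_1\cdots r_m$-path in $\cJ$ from some
$z_0\in Z_0$ to $z$. So $(z_0,z)\in r^{\cJ}$. Hence
$(Z_0,Z_m)\in r^{\cJ^*}$, and $\cJ^*$ satisfies the role inclusions.

Next, a concept $D\in S$ holds at $Z$ in $\cJ^*$ iff it holds at the
members of $Z$ in $\cJ$. We use induction on $D$, where only
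$D=\exists r.D'$ needs an argument. If $D$ holds at $z\in Z$ with witness
$z'$, then $\{z'\}$ is a witness for $Z$. If $Z'$ is a witness for $Z$,
then any $z'\in Z'$ is a witness for some $z\in Z$, and $Z$ is
homogeneous. It follows that $\cJ^*$ is a model of $\cT$.

The map $z\mapsto\{z\}$ is a homomorphism from $\cJ$ to $\cJ^*$, so
$\cJ^*$ satisfies $\cN\cup\cB$. Every non-empty $Z\cdot r\tau$ is an
$r$-successor of $Z$. By induction on $j$, the concept $\Roll_j(u,Z)$
therefore holds at $Z$. So $\cJ^*$ satisfies $\cA'$. \qed
\end{proof}

\begin{lemma}\label{lem:complete}
Let $\alpha\in\Cl_k(\cA)$. If $\cB$ contains every member of $\Gamma_k$
entailed by $\alpha$, then $\cA'\models\alpha$.
\end{lemma}
\begin{proof}
Role assertions in $\Cl(\cA)$ belong to $\Gamma_k$, so let $\alpha=C(a)$.
Take a node $v$ of $C$ at depth $j$, reached from the root along
$v_0,\dots,v_j=v$ by the roles $r_1,\dots,r_j$. Put
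\[
\tau_i=\tp(C_{v_i}),\qquad P_i=[\tau_ir_{i+1}\cdots r_j\tau_j],\qquad
Z_v=\{a\}\cdot r_1\tau_1\cdot\ldots\cdot r_j\tau_j.
\]
We have $C_{v_i}\subT P_i\subT\bigsqcap\tau_i$, and hence
$\tp(P_i)=\tau_i$. Also $\alpha$ entails $P_0(a)$, so $P_0(a)\in\cB$. Thus
$a,x_{P_1},\dots,x_{P_j}$ is an $r_1\cdots r_j$-path in $\cJ$. By
Proposition~\ref{prop:can}, $x_{P_i}$ has type exactly $\tau_i$, and
$\tau_0\subseteq\tp(a)$. Therefore
\[
Z_v\neq\emptyset\quad\text{and}\quad\tp(C_v)\subseteq\tp(Z_v)
\qquad\text{for every node }v.
\]

We now show, from the leaves upwards, that $u\in C_v^{\cI_{\cA}}$ implies
$\Roll_{k-j}(u,Z_v)\subT C_v$, where $j$ is the depth of $v$. A concept
name $A$ in the label of $v$ holds at $u$. If $A\in S$, then
$A\in\tp(C_v)\subseteq\tp(Z_v)$. So $A$ is a conjunct of $\Roll_0(u,Z_v)$.
For an $r$-child $w$ of $v$, choose an $r$-successor $u'$ of $u$ that
satisfies $C_w$. We have $j<k$, and $Z_w=Z_v\cdot r\,\tp(C_w)$ is
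non-empty. So $\exists r.\Roll_{k-j-1}(u',Z_w)$ is a conjunct of
$\Roll_{k-j}(u,Z_v)$. By induction it is subsumed by $\exists r.C_w$.

At the root we can take $u=a$, and obtain $\Roll_k(a,\{a\})\subT C$. \qed
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:char}.}
By Lemma~\ref{lem:sound}, $\cA'$ is consistent and is a subset of the
displayed set. Conversely, let $\alpha\in\Cl_k(\cA)$ be consistent with
$\cN\cup\cB$. Every member of $\Gamma_k$ entailed by $\alpha$ is also
consistent with $\cN\cup\cB$, so Step~2 has accepted it.
Lemma~\ref{lem:complete} gives $\cA'\models\alpha$. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:post}.}
\textbf{R1} and \textbf{R2} are immediate. \textbf{R3} and \textbf{R5}$_k$
are clear for a result of Step~1. For a result of Step~3 they follow from
Lemma~\ref{lem:sound} and Proposition~\ref{prop:char}.

For \textbf{R4}, equivalent inputs take the same branch in Step~1, and the
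claim is clear if they stop there. Otherwise, their sets $\Gamma_k$ differ
only in valid assertions, and so do their sets $\Cl_k$. Valid assertions
are always accepted and affect no test. By induction along $<$, the two
runs make the same decisions on all other assertions.
Proposition~\ref{prop:char} shows that the results are equivalent.

For \textbf{R6}, let $(\cA*\cN)\cup\cN'$ be consistent. If $\cA\cup\cN$ is
consistent, both sides equal $\cA\cup\cN\cup\cN'$. Otherwise both runs
reach Step~2, and we may again ignore valid assertions. Let $\cB$ be the
set computed for $\cN$. By induction along $<$, the run for $\cN\cup\cN'$
makes the same decisions. Indeed, a rejection remains a rejection when
$\cN'$ is added, and an acceptance remains an acceptance because
$\cN\cup\cN'\cup\cB$ is consistent. Now let $\alpha\in\Cl_k(\cA)$ be
consistent with $\cN\cup\cB$. Then $\cA*\cN$ entails $\alpha$, so $\alpha$
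is consistent with $\cN\cup\cN'\cup\cB$. The converse is trivial, and
Proposition~\ref{prop:char} yields \textbf{R6}.

Finally, let $\cB'\subseteq\Cl_k(\cA)$ be consistent with $\cN$. We may
assume that Step~2 is reached. Choose an order that begins with the
members of $\Gamma_k$ entailed by $\cB'$. All of them are accepted, so the
result entails $\cB'$ by Lemma~\ref{lem:complete}. \qed

\bigskip
The next three lemmas are used for Theorems~\ref{thm:time}
and~\ref{thm:upper}. In them, $\cT$ is an $\ELb$ TBox and $\cN$ is
consistent.

Let $\cF$ be the interpretation whose elements are the sets
$\tau\subseteq S\setminus\{\bot\}$ with $\tau=\tp(\bigsqcap\tau)$. These
include the types of all satisfiable concepts and of all elements of
models of $\cT$. A concept name $A$ holds at $\tau$ iff
$A\notin S\setminus\tau$. There is an $r$-edge from $\tau$ to $\tau'$ iff
$\tau$ contains every $\exists r.D\in S$ with $D\in\tau'$. The map
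$x\mapsto\tp(x)$ is a homomorphism from any model of $\cT$ to $\cF$. Put
$\cG=\cI_{\cA}\times\cF$.

A member of $\Cl(\cA)$ is \emph{basic} if it is a role assertion or has
the form $D(a)$ with $D\in S$. There are $O(n^2)$ basic assertions, and
all lie in $\Gamma_0$. A \emph{seed} is a maximal set $\cB_0$ of basic
assertions that is consistent with $\cN$. Given a seed, let $\tau_a$ be
the type of $a$ in $\cI_{\cN\cup\cB_0}$, let $g_a$ be the element
$(a,\tau_a)$ of $\cG$, and put
\[
\cM(\cB_0)=\{\alpha\in\Cl(\cA)\mid
\cN\cup\cB_0\cup\{\alpha\}\text{ is consistent}\}.
\]

\begin{lemma}\label{lem:seed}
\begin{enumerate}
\item $\cF$ and $\cG$ are models of $\cT$, and $\tau\in C^{\cF}$ iff
$\tp(C)\subseteq\tau$.
\item For each seed $\cB_0$, the set $\cM(\cB_0)$ is a remainder. It
contains $C(a)$ iff $g_a\in C^{\cG}$.
\item Every subset of $\Cl(\cA)$ that is consistent with $\cN$ is
contained in $\cM(\cB_0)$ for some seed $\cB_0$. In particular, there are
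no other remainders.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We show by induction on $C$ that $\tp(C)\subseteq\tau$ implies
$\tau\in C^{\cF}$. Note that $C$ is satisfiable, since $\bot\notin\tau$.
The cases of $\top$, names and conjunctions are immediate. For
$C=\exists r.C'$, the element $\tp(C')$ satisfies $C'$ by induction. It is
an $r$-successor of $\tau$, because $\exists r.D\in S$ and $C'\subT D$
imply $\exists r.D\in\tp(C)$.

In particular, every member of $\tau$ holds at $\tau$. Conversely, if
$D\in S$ holds at $\tau$, then $D\in\tau$, by induction on $D$ and the
definition of the edges. Since each $\tau$ is closed under consequence
within $S$, $\cF$ is a model of $\cT$. Hence $\tau\in C^{\cF}$ implies
$\tp(C)\subseteq\tau$. By (F2), $\cG$ is a model of $\cT$ as well.

(2) Let $\cM'=\cB_0\cup\{C(a)\in\Cl(\cA)\mid\tp(C)\subseteq\tau_a\}$. The
concept assertions of $\cB_0$ already belong to the second set. If we let
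each $a$ denote $\tau_a$, then $\cF$ satisfies $\cN\cup\cB_0$ by (F1), and
it satisfies $\cM'$ by (1). So $\cM'$ is consistent with $\cN$, and
$\cM'\subseteq\cM(\cB_0)$. Conversely, let $\alpha\in\cM(\cB_0)$. By
maximality, $\cB_0$ contains all basic assertions entailed by $\alpha$,
and so $\alpha\in\cM'$. Thus $\cM(\cB_0)=\cM'$ is consistent with $\cN$,
and it is maximal by its definition. The last claim follows from (1), (F2)
and Proposition~\ref{prop:can}.

(3) Extend the basic assertions entailed by the given set to a seed. The
given set is then contained in the corresponding $\cM'$. \qed
\end{proof}

Fix a seed $\cB_0$, and write $\cM=\cM(\cB_0)$,
$\cM_k=\cM\cap\Cl_k(\cA)$ and $\cJ_0=\cI_{\cN\cup\cB_0}$. Form $\cW$ from
the disjoint union of $\cJ_0$ and $\cG$ by giving each $a\in\Ind$, in
addition, all concept names and all successors of $g_a$. Then $\cW$ has at
most $n+n\,2^{|\cT|}$ elements, and only individuals have edges to
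individuals.

\begin{lemma}\label{lem:W}
$\cW$ is a model of $\cT$ and $\cN\cup\cM$. Every assertion about $\Ind$
of depth at most $k$ that holds in $\cW$ follows from
$\cN\cup\cB_0\cup\cM_k$.
\end{lemma}
\begin{proof}
Elements outside $\Ind$ reach no individual, so they satisfy the same
concepts as in $\cJ_0$ or $\cG$. Each $a\in\Ind$ keeps its type $\tau_a$.
This follows by induction on $D\in S$, simultaneously for all $a$: a name
or an existential restriction that holds at $a$ through a new label or
edge also holds at $g_a$, and $\tp(g_a)\subseteq\tau_a$. So $\cW$ is a
model of $\cT$. It satisfies $\cN\cup\cB_0$ by (F1). It satisfies the
concept assertions of $\cM$ since $\Thy(g_a)\subseteq\Thy(a)$, and the
role assertions of $\cM$ lie in $\cB_0$.

The role assertions true in $\cW$ lie in $\cN\cup\cB_0$. For $C(a)$ we use
induction on $C$, where $\top$ and conjunctions are trivial. Suppose that
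$C$ is a name or an existential restriction. If it holds through a label
or successor of $g_a$, then $C(a)\in\cM_k$. If it holds through a label in
$\cJ_0$, or a successor in $\cJ_0$ outside $\Ind$, then $C(a)$ is true in
$\cJ_0$ and follows from $\cN\cup\cB_0$. Otherwise $C=\exists r.C'$ is
witnessed by some $b\in\Ind$ with $r(a,b)\in\cN\cup\cB_0$, and the
induction hypothesis applies to $C'(b)$. \qed
\end{proof}

Call an $r$-edge $(x,y)$ of $\cW$ \emph{essential} if
\begin{description}
\item[(E1)] no $r$-successor $y'$ of $x$ has $\Thy(y)\subsetneq\Thy(y')$;
\item[(E2)] no $\exists r.D\in\tp(x)$ has $\Thy(y)\subseteq\Thy(x_D)$; and
\item[(E3)] no $r$-successor $b\in\Ind$ of $x$ has
$\Thy(y)\subseteq\Thy(b)$.
\end{description}
By (E3), an essential edge never ends in an individual.

\begin{lemma}\label{lem:finite}
$\cN\cup\cM$ is equivalent to an ABox iff no infinite path of essential
edges starts at an individual. In that case
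$\cN\cup\cB_0\cup\cM_k\models\cM$ for all $k\ge3n\,2^{|\cT|}$.
\end{lemma}
\begin{proof}
(\textbf{If.}) For each $x$ that is an individual or is reachable from one
by essential edges, define $\Ch(x)$ recursively. It is the conjunction of
the concept names true at $x$, the members of $\tp(x)$, and the concepts
$\exists r.\Ch(y)$ for all essential $r$-edges $(x,y)$. It holds at $x$.
The paths in question repeat no element, so its depth is at most
$(n+n\,2^{|\cT|})+n\le k$. Let $\cK$ consist of the assertions $\Ch(a)(a)$
for $a\in\Ind$ and the role assertions true in $\cW$. By
Lemma~\ref{lem:W}, $\cN\cup\cB_0\cup\cM_k\models\cK$.

We show by induction on $C$, for all such $x$ with $C\in\Thy(x)$, that
$\Ch(x)\subT C$ if $x\notin\Ind$, and $\cK\models C(x)$ if $x\in\Ind$.
Only $C=\exists r.C'$ needs an argument. Choose an $r$-successor $y$ of
$x$ that satisfies $C'$ and (E1).
\begin{itemize}
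\item If $(x,y)$ is essential, then $\exists r.\Ch(y)$ is a conjunct of
$\Ch(x)$, and $\Ch(y)\subT C'$ by induction.
\item If (E2) fails, then $\Ch(x)$ has a conjunct $\exists r.D$ with
$D\subT C'$.
\item If (E3) fails for $b$, then $x\in\Ind$ and $r(x,b)\in\cK$, and
$\cK\models C'(b)$ by induction.
\end{itemize}
So $\cK$ entails every assertion about $\Ind$ that is true in $\cW$. Hence
$\cK\equiv\cN\cup\cM$.

(\textbf{Only if.}) By compactness, there is a finite
$\cK\subseteq\cN\cup\cM$ equivalent to $\cN\cup\cM$. By Lemma~\ref{lem:W}
and Proposition~\ref{prop:can}, $\cW$ and $\cI_{\cK}$ satisfy the same
assertions about $\Ind$. Suppose that $a=y_0,y_1,y_2,\dots$ is an infinite
path of essential edges with roles $r_1,r_2,\dots$.

We construct a path $a=u_0,u_1,\dots$ in $\cI_{\cK}$ with the same roles
and $\Thy(u_i)=\Thy(y_i)$. Given $u_i$, two applications of (F3) give
$r_{i+1}$-successors $u_{i+1}$ of $u_i$ and $y'$ of $y_i$ with
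$\Thy(y_{i+1})\subseteq\Thy(u_{i+1})\subseteq\Thy(y')$. By (E1), these
three sets are equal.

By (E3), $u_1\notin\Ind$. So for all $i\ge1$ we have $u_i=x_{C_i}$ for
some concept $C_i$. The concept $\exists r_{i+1}.C_{i+1}$ holds at $u_i$,
and hence at $y_i$. By (E2), it is not in $S$. By the definition of
$\cI_{\cK}$, it is therefore a top-level conjunct of $C_i$. So the depths
of $C_1,C_2,\dots$ decrease strictly, which is impossible. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:time}.}
There are $(n\,2^{|\cT|})^{O(k+1)}$ role assertions and path assertions of
length at most $k$ over the names of the setting. Each has size polynomial
in $n$ and $k$. Entailment tests, consistency tests and canonical models
take time polynomial in their input. The recursion defining $\Roll_k$ has
depth $k$ and branching at most $n^2\,2^{|\cT|}$. This gives the first
bound.

For the second, assume that $\cT$ is an $\ELb$ TBox and that Step~2 is
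reached. Under any order, the computed set $\cB$ lies in some
$\cM=\cM(\cB_0)$ by Lemma~\ref{lem:seed}(3). Every member of $\cM$ is then
consistent with $\cN\cup\cB$, so $\cB=\cM\cap\Gamma_k\supseteq\cB_0$. By
Proposition~\ref{prop:char}, the result is equivalent to
\begin{equation}\label{eq:out}
\cN\cup(\cM\cap\Gamma_k)\cup\cM_k.
\end{equation}
Conversely, an order that begins with a given seed $\cB_0$ yields
$\cB_0\subseteq\cB\subseteq\cM(\cB_0)$, and hence (\ref{eq:out}) for that
seed. So it suffices to run the algorithm once for each seed. The seeds
are found by testing $2^{O(n^2)}$ sets. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
If the algorithm stops in Step~1, it returns the only optimal solution up
to equivalence. Otherwise, by Section~\ref{sec:formal} and
Lemma~\ref{lem:seed}, the optimal solutions correspond to the seeds
$\cB_0$ for which $\cN\cup\cM(\cB_0)$ is equivalent to an ABox. For such a
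seed, Lemma~\ref{lem:finite} shows that (\ref{eq:out}) is equivalent to
$\cN\cup\cM(\cB_0)$. This proves the first claim.

For each seed we can build $\cW$ in time $2^{O(n)}$, compute its essential
edges by (F3), and look for a cycle of essential edges that is reachable
from $\Ind$ by such edges. This decides existence in exponential time. For
the seeds without such a cycle, we run the algorithm with
$k=3n\,2^{|\cT|}$. By Theorem~\ref{thm:time}, this takes doubly
exponential time. \qed

\bigskip
All parts of Theorem~\ref{thm:lower} use one construction. A \emph{system}
consists of a finite set of \emph{facts}, a finite set of \emph{moves}, a
partial map $(f,m)\mapsto f\cdot m$ from facts and moves to facts, and a
non-empty set $c_0$ of facts. A move $m$ is \emph{enabled} in a set $c$ of
facts if $f\cdot m$ is defined for all $f\in c$. It then leads to
$c\cdot m=\{f\cdot m\mid f\in c\}$. The sets reachable from $c_0$ are the
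\emph{configurations}, and they are non-empty. We require that no infinite
sequence of enabled moves starts in $c_0$.

We also fix a finite set $Q$ of concept names, sets
$\delta(Y,m)\subseteq Q$ for all $Y\in Q$ and moves $m$, and a non-empty
set $\mathit{Init}\subseteq Q\times\{\top,L,L'\}$. The moves serve as role
names, together with $s$ and $t$. The further concept names are $E$, $X$,
$L$, $L'$ and one name $X_f$ for each fact $f$. The $\EL$ TBox $\cT_0$
consists of
\begin{align*}
&Y\sqsubseteq\exists m.Y' &&\text{for }Y'\in\delta(Y,m),\\
&Y\sqsubseteq X_f &&\text{for all }Y\in Q\text{ and all facts }f,\\
&\exists m.X_{f\cdot m}\sqsubseteq X_f &&\text{if }f\cdot m
\text{ is defined},\\
&\exists m.\top\sqsubseteq X_f &&\text{if }f\cdot m\text{ is undefined},\\
&\exists s.X_f\sqsubseteq X &&\text{for }f\in c_0,
\end{align*}
and of $\exists s.L\sqsubseteq X$, $L\sqsubseteq\exists t.L$,
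$\exists t.L\sqsubseteq L$ and $L'\sqsubseteq\exists t.L'$. Put
\begin{gather*}
\cT=\cT_0\cup\{E\sqcap X\sqsubseteq\bot\},\qquad\cN=\{E(a)\},\\
\cA=\{\exists s.(Y\sqcap\Lambda)(a)\mid(Y,\Lambda)\in\mathit{Init}\}.
\end{gather*}
The idea is that a consequence of $\cA$ can avoid $X(a)$ only if its paths
of moves are runs of the system. For a configuration $c$, define
\[
\Tree(Y,c)=\bigsqcap_{f\notin c}X_f\ \sqcap
\bigsqcap_{m\text{ enabled in }c}\ \bigsqcap_{Y'\in\delta(Y,m)}
\exists m.\Tree(Y',c\cdot m).
\]
This is a finite concept because all runs are finite. Let $L_j$ be as in
Example~\ref{ex:chain}. Put $\Lambda^{(j)}=L_j$ if $\Lambda=L$, and
$\Lambda^{(j)}=\Lambda$ otherwise. Let
\[
\cK_j=\{\exists s.(\Tree(Y,c_0)\sqcap\Lambda^{(j)})(a)\mid
(Y,\Lambda)\in\mathit{Init}\}.
\]
Clearly $\cK_{j+1}$ entails $\cK_j$. Let $\cH_j$ be the interpretation
obtained by joining the trees of the concepts in $\cK_j$ at a common root
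$a$, labelling $a$ with $E$, and adding a $t$-loop at each node
labelled~$L'$.

\begin{lemma}\label{lem:system}
\begin{enumerate}
\item $\cA$ is consistent w.r.t.\ $\cT$ and entails every $\cK_j$ w.r.t.\
$\cT_0$.
\item $\cH_j$ is a model of $\cT$ and $\cN\cup\cK_j$ in which $X$ is
empty.
\item If $\alpha\in\Cl(\cA)$ does not entail $X(a)$ w.r.t.\ $\cT_0$, then
some $\cK_j$ entails $\alpha$ w.r.t.\ $\cT_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Subsumption is w.r.t.\ $\cT_0$ in this proof.

(1) Induction gives $Y\sqsubseteq\Tree(Y,c)$ and $L\sqsubseteq L_j$, so
$\cA$ entails $\cK_j$. A model $\cD$ of $\cT$ and $\cA$ has the following
elements:
\begin{itemize}
\item $e_Y$ for $Y\in Q$, labelled by $Y$ and all $X_f$, with an $m$-edge
to $e_{Y'}$ for each $Y'\in\delta(Y,m)$;
\item $e_L$ and $e_{L'}$, labelled by $L$ and $L'$ respectively, each with
a $t$-loop, and $e_\top$ without labels or edges;
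\item $e_{Y,\Lambda}$ for $(Y,\Lambda)\in\mathit{Init}$, with the labels
and successors of both $e_Y$ and $e_\Lambda$;
\item $a$, labelled by $X$, with an $s$-edge to each $e_{Y,\Lambda}$.
\end{itemize}

(2) In $\cH_j$, the names in $Q\cup\{L,X\}$ are empty. A node for
$\Tree(Y,c)$ satisfies $X_f$ iff $f\notin c$, and only such nodes have
edges labelled by moves. If this node has an $m$-child and $f\in c$, then
$f\cdot m$ is defined and lies in $c\cdot m$. So the child does not
satisfy $X_{f\cdot m}$. This verifies the third and fourth lines of
$\cT_0$. The $s$-successors of $a$ satisfy no $X_f$ with $f\in c_0$, which
verifies the fifth. The loops take care of $L'\sqsubseteq\exists t.L'$.
All other inclusions have an empty left-hand side.

(3) We first prove the following claim by induction on $C$.
\begin{quote}
If $C$ holds at $e_Y$ in $\cD$, and $c$ is a configuration with
$C\not\sqsubseteq X_f$ for all $f\in c$, then $\Tree(Y,c)\sqsubseteq C$.
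\end{quote}
The case $\top$ is trivial, and conjuncts inherit the hypotheses. If $C$
is a name, it cannot be $Y$, since $c\neq\emptyset$. So it is some $X_f$
with $f\notin c$. Otherwise $C=\exists m.C'$, where $C'$ holds at $e_{Y'}$
for some $Y'\in\delta(Y,m)$. By the fourth line of $\cT_0$, $m$ is enabled
in $c$. By the third, $C'\not\sqsubseteq X_{f\cdot m}$ for all $f\in c$.
So $\Tree(Y',c\cdot m)\sqsubseteq C'$ by induction, and the claim follows.

Now $\alpha$ holds in $\cD$, so it is a concept assertion about $a$. As it
does not entail $X(a)$, each of its top-level conjuncts other than $\top$
has the form $\exists s.C$. Here $C$ holds at some $e_{Y,\Lambda}$, and is
subsumed neither by $L$ nor by any $X_f$ with $f\in c_0$. Each top-level
conjunct $C'$ of $C$ holds at $e_Y$ or at $e_\Lambda$.
\begin{itemize}
\item If it holds at $e_Y$, then $\Tree(Y,c_0)\sqsubseteq C'$ by the
claim.
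\item If it holds at $e_\Lambda$ and $\Lambda\neq L$, then
$\Lambda\sqsubseteq C'$.
\item If it holds at $e_\Lambda$ and $\Lambda=L$, then it uses only the
names $L$ and $t$. But $L$ cannot occur, since $\exists t.L\sqsubseteq L$
would give $C\sqsubseteq L$. So $L_j\sqsubseteq C'$ for $j$ the depth of
$\alpha$.
\end{itemize}
Hence $\cK_j$ entails $\alpha$ for this $j$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
By Lemma~\ref{lem:system}, the members of $\Cl(\cA)$ entailed by some
$\cK_j$ form the only remainder. Likewise, the ABox repairs of $\cA$ for
$\{X(a)\}$ w.r.t.\ $\cT_0$ are exactly the ABoxes entailed by some $\cK_j$
w.r.t.\ $\cT_0$. The $\cK_j$ form a chain, so:
\begin{itemize}
\item an optimal solution exists iff some $\cN\cup\cK_j$ entails all
$\cK_i$ w.r.t.\ $\cT$;
\item an optimal ABox repair exists iff some $\cK_j$ entails all $\cK_i$
w.r.t.\ $\cT_0$.
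\end{itemize}
In either case, $\cH_j$ satisfies $\cK_{j+1}$ for some $j$.

\medskip
(\emph{Hardness.}) By \cite{cks81}, some \ExpTime-complete language is
accepted by an alternating Turing machine that stays within polynomially
many cells and halts on every computation path. We may assume that each
non-halting state has exactly two transitions, numbered $1$ and $2$, for
each scanned symbol.

Given an input word, we build a system of polynomial size. Its facts are
$\mathit{head}(q,i)$ and $\mathit{cell}(i,\sigma)$, for states $q$, cells
$i$ and symbols $\sigma$, and a fact $\mathit{dead}$. The set $c_0$
describes the initial configuration. Suppose that transition number $d$
for $(q,\sigma)$ enters $q'$, writes $\sigma'$, and takes the head from
cell $i$ to cell $i'$. Then there is a move $m=(q,i,\sigma,d)$ with
\begin{gather*}
\mathit{head}(q,i)\cdot m=\mathit{head}(q',i'),\qquad
\mathit{cell}(i,\sigma)\cdot m=\mathit{cell}(i,\sigma'),\\
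\mathit{cell}(j,\rho)\cdot m=\mathit{cell}(j,\rho)\quad
\text{for all }j\neq i\text{ and all }\rho.
\end{gather*}
A further move $\mathit{acc}$ fixes all cell facts and maps
$\mathit{head}(q,i)$ to $\mathit{dead}$ for accepting $q$. The map is
undefined in all other cases. So the enabled moves are the steps of the
machine, plus one final move $\mathit{acc}$ in an accepting state.

Let $Q=\{U,V_1,V_2\}$ and $\mathit{Init}=\{(U,L),(V_1,L'),(V_2,L')\}$. Put
$\delta(U,m)=\{U\}$ for all $m$, and
\[
\delta(V_d,m)=\begin{cases}
\emptyset&\text{if }m=\mathit{acc},\\
\{U\}&\text{if }m=(q,i,\sigma,3-d)\text{ with }q\text{ universal},\\
\{V_1,V_2\}&\text{otherwise.}
\end{cases}
\]
Say that $Y$ \emph{covers} $c$ if $\Tree(Y,c)$ is subsumed by $\Tree(U,c)$
w.r.t.\ the empty TBox. Equivalently, the root of the former tree
satisfies the latter concept. The name $U$ covers every configuration.
Since the root labels depend only on $c$, a name $Y$ covers $c$ iff for
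every move $m$ enabled in $c$, some member of $\delta(Y,m)$ covers
$c\cdot m$.

Call $c$ \emph{covered} if $V_1$ or $V_2$ covers it. We claim that a
machine configuration $c$ is covered iff the machine rejects from $c$. We
use induction on the length of the longest run from $c$.
\begin{itemize}
\item In a rejecting state no move is enabled, so $c$ is covered.
\item In an accepting state $\mathit{acc}$ is enabled, so $c$ is not
covered.
\item In an existential state, $V_d$ covers $c$ iff both successors are
covered.
\item In a universal state, $V_d$ covers $c$ iff successor number $d$ is
covered. So $c$ is covered iff some successor is.
\end{itemize}
This proves the claim.

If $V_d$ covers $c_0$, then $\Tree(V_d,c_0)\sqcap L'$ is subsumed by
$\Tree(U,c_0)\sqcap L_i$ w.r.t.\ $\cT_0$, for every $i$. So $\cK_0$
entails all $\cK_i$, and both an optimal solution and an optimal ABox
repair exist. Conversely, if either exists, then some $\cH_j$ satisfies
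$\cK_{j+1}$. So an $s$-successor of $a$ in $\cH_j$ satisfies
$\Tree(U,c_0)\sqcap L_{j+1}$. It is not the successor for $(U,L)$, whose
$t$-chain has length $j$. Hence it is the successor for some $(V_d,L')$.
Neither $t$ nor $L'$ occurs in $\Tree(U,c_0)$, so $V_d$ covers $c_0$.

Thus each of the two existence problems has a positive answer iff the
machine rejects its input. As \ExpTime\ is closed under complement, both
are \ExpTime-hard. The upper bound in part~1 is Theorem~\ref{thm:upper}.

\medskip
(\emph{Size.}) We use a binary counter with two copies of each increment.
The facts are $(i,0)$ and $(i,1)$ for $1\le i\le\ell$, and $c_0$ consists
of all $(i,0)$. For $1\le j\le\ell$ there are two moves. Both map $(i,1)$
to $(i,0)$ for $i<j$, map $(j,0)$ to $(j,1)$, fix the facts with $i>j$,
and are undefined elsewhere. Exactly two moves are enabled in each
configuration until the counter reaches $2^{\ell}-1$, and then none is.
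Let $Q=\{U\}$, $\delta(U,m)=\{U\}$ and $\mathit{Init}=\{(U,\top)\}$. The
setting has size $O(\ell^2)$. All $\cK_j$ coincide, so $\cN\cup\cK_0$ is
an optimal solution, and $\cK_0$ is the only optimal ABox repair up to
equivalence.

Let $\cA'$ be a $k$-optimal solution with $1\le k\le2^{\ell}$. It follows
from $\cN\cup\cK_0$, so it holds in $\cH_0$. Here we add an isolated
unlabelled element to $\cH_0$ and let it interpret any individuals other
than $a$. No named element has an incoming edge, so $\cA'$ has no role
assertions. There are $2^{k-1}$ runs $m_1\cdots m_{k-1}$ from $c_0$. For
each of them, the assertion
\[
\exists s.\exists m_1.\cdots\exists m_{k-1}.\top\,(a)
\]
lies in $\Cl_k(\cA)$ and holds in $\cH_0$. So it is consistent with
$\cA'$, and hence entailed by $\cA'$.

Form a forest by joining, for each individual, the trees of the concepts
that $\cA'$ asserts of it. Choose a homomorphism from this forest to
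$\cH_0$ that respects the individuals, and give each node all concept
names of its image. The result satisfies $\cA'$. It also satisfies $\cT$.
Indeed, inclusions with a name or $\bot$ on the right hold by (F1), and
the others have on the left one of $U,L,L'$, which are empty in $\cH_0$.
So the forest contains $2^{k-1}$ distinct paths of length $k$ starting at
$a$. This proves part~2.

An optimal ABox repair also holds in $\cH_0$ and entails the displayed
assertions for $k=2^{\ell}$. The same argument then completes part~3. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:undec}.}
A FRACTRAN program is a finite list of positive fractions. It defines a
partial map $g$ on the positive integers: $g(x)=\rho x$ for the first
fraction $\rho$ in the list such that $\rho x$ is an integer. Such
programs simulate register machines \cite{conway87}. So we can fix one for
which it is undecidable whether the sequence $x_0,x_1=g(x_0),\dots$ is
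finite, given $x_0$. We may assume that $g(x_0)$ is defined.

Let $p$ be the product of the denominators. For each residue $0\le j<p$,
either $g$ is undefined on the numbers $pq+j$, and we call $j$
\emph{final}, or $g(pq+j)=\lambda_jq+\mu_j$ with integers $\lambda_j\ge1$
and $\mu_j\ge0$. We extend $g$ to $0$ by the same rule. The \emph{history}
of $x_0$ is the finite or infinite word
$\eta=\#1^{x_0}\#1^{x_1}\#\cdots$. If it is finite, it ends with $\#$.

\medskip
(\emph{The setting.}) Consider the grammar with terminals $1$ and $\#$,
start symbol $s$, and the productions $s\to1s\mid\#s$ and
$h\to1^ph\mid\#$. For each final $j$ add $s\to\#1^jh$. For each other $j$
add
\begin{align*}
s&\to\#1^jh_j1^{\mu_j+1},&
h_j&\to1^ph_j1^{\lambda_j}\mid\#,\\
s&\to\#1^jh_j1^{e}\#\quad(0\le e<\mu_j),&
h'_j&\to1^ph'_j\mid1^ph_j,\\
s&\to\#1^jh'_j1^{e}\#\quad(0\le e<\lambda_j).
\end{align*}
Here $h_j$ generates the words $1^{pq}\#1^{\lambda_jq}$, and $h'_j$
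generates the words $1^{pq}\#1^{\lambda_jq'}$ with $q'<q$. So $s$
generates exactly the terminal words that end in one of
\begin{enumerate}
\item[(i)] $\#1^x\#$ with $g(x)$ undefined;
\item[(ii)] $\#1^x\#1^{g(x)+1}$;
\item[(iii)] $\#1^x\#1^{x'}\#$ with $x'<g(x)$.
\end{enumerate}
Every right-hand side begins with a terminal and contains at most one
nonterminal.

Use the set $\Theta$ of all grammar symbols as role names. Let $\cT$
contain $y_1\circ\dots\circ y_m\sqsubseteq y$ for each production
$y\to y_1\cdots y_m$, the inclusions $U\sqsubseteq\exists y.U$ for
$y\in\Theta$, and $E\sqcap\exists s.\top\sqsubseteq\bot$. This TBox does
not depend on $x_0$. Write $w_0=\#1^{x_0}\#=y_1\cdots y_\ell$, and put
\[
\cN=\{E(a_0)\}\cup\{y_i(a_{i-1},a_i)\mid1\le i\le\ell\},\qquad
\cA=\{U(a_\ell)\}.
\]
A single point labelled $U$, with a loop for each role in $\Theta$, is a
model of $\cT$ and $\cA$. Together with Proposition~\ref{prop:can}, this
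shows that every non-valid member of $\Cl(\cA)$ has the form $C(a_\ell)$
with $C$ built from $\top$, $U$ and $\Theta$. Conversely, $U\subT C$ for
every such $C$.

\medskip
(\emph{The remainder.}) Call a word over $\Theta$ \emph{bad} if one of its
prefixes is a sentential form, that is, derivable from $s$. Call it
\emph{free} if none of its extensions is bad, and \emph{open} if it is
neither bad nor free. A word counts as a prefix and an extension of
itself. The word $w_0$ is open, by the assumption on $x_0$ and by (ii).

Let $\cH$ have as elements the prefixes and extensions of $w_0$ that are
not bad. The individual $a_i$ denotes $y_1\cdots y_i$. The name $E$ holds
at the empty word, and $U$ holds at the free words. There is a $y$-edge
from $w$ to $wv$ iff $y$ derives $v$ in zero or more steps. Then $\cH$
satisfies the role inclusions and all $U\sqsubseteq\exists y.U$, and the
empty word has no $s$-successor. So $\cH$ is a model of $\cT$ and $\cN$.

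Let $C(a_\ell)\in\Cl(\cA)$ be consistent with $\cN$. For a node $v$ of
$C$, let $w_v$ be $w_0$ followed by the roles on the path to $v$. Then
\begin{equation}\label{eq:safe}
w_v\text{ is not bad, and }w_v\text{ is free if }v\text{ is labelled }U.
\end{equation}
Otherwise every model of $\cT$, $\cN$ and $C(a_\ell)$ would have a path
from $a_0$ labelled by a sentential form, and would thus satisfy
$\exists s.\top$ at $a_0$. By (\ref{eq:safe}), $v\mapsto w_v$ is a
homomorphism into $\cH$. Hence the members of $\Cl(\cA)$ that are true in
$\cH$ form the only remainder $\cM$. It remains to show that $\cN\cup\cM$
is equivalent to an ABox iff $\eta$ is finite.

\medskip
(\emph{Case 1: $\eta$ is finite.}) Every terminal extension of $w_0$ of
length at least $|\eta|$ is bad. If it extends $\eta$, then (i) applies.
Otherwise its first deviation from $\eta$ completes an instance of (ii) or
(iii).

Let $w$ be an open extension of $w_0$. Take a bad extension of $w$, and
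let $z$ be its shortest bad prefix. Then $z$ is a sentential form that
extends $w$, and no proper prefix of $z$ is bad. If $z$ is terminal, then
$|z|\le|\eta|$. Otherwise the terminal word to the left of its nonterminal
extends $w_0$ and is not bad, so it is shorter than $|\eta|$. Each
derivation step lengthens this word, so $z$ is derived in fewer than
$|\eta|$ steps. Hence $w_0$ has only finitely many open extensions.

For extensions $w$ of $w_0$ that are not bad, we can therefore define
$D_w=U$ if $w$ is free, and
\[
D_w=\textstyle\bigsqcap\{\exists y.D_{wy}\mid
y\in\Theta,\ wy\text{ is not bad}\}
\]
if $w$ is open. The assertion $D_{w_0}(a_\ell)$ lies in $\Cl(\cA)$ and
holds in $\cH$, so it belongs to $\cM$. For $C(a_\ell)\in\cM$, we get
$D_{w_v}\subT C_v$ by induction from the leaves. If $w_v$ is free, this
holds because $U\subT C_v$. If $w_v$ is open, it follows from
(\ref{eq:safe}) and the induction hypothesis. So
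$\cN\cup\{D_{w_0}(a_\ell)\}\equiv\cN\cup\cM$.

\medskip
(\emph{Case 2: $\eta$ is infinite.}) No prefix of $\eta$ is bad. None is
free either, since each can be extended to an instance of (ii). Let
$\cB\subseteq\cM$ be finite, of depth at most $k$. Restrict $\cH$ to the
words of length at most $\ell+k$ and the extensions of the free words
among them. The restriction is a model of $\cT$, since role inclusions are
preserved in induced substructures and each remaining free word keeps its
extensions. It satisfies $\cN$, and the homomorphisms $v\mapsto w_v$ show
that it satisfies $\cB$.

Let $w_0z_1\cdots z_{k+1}$, with terminals $z_i$, be a prefix of $\eta$.
The assertion $\exists z_1.\cdots\exists z_{k+1}.\top\,(a_\ell)$ belongs
to $\cM$. An edge labelled by a terminal appends exactly that terminal,
and the word $w_0z_1\cdots z_{k+1}$ has been removed. So this assertion
fails in the restriction. Thus $\cN\cup\cB\not\models\cM$ for every finite
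$\cB\subseteq\cM$, and there is no optimal solution. \qed

\end{document}
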